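# How Much Can a Combined Classification Rule Gain by Tolerating Disagreements?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a $K$-class problem, the exact-match rule for combining $M$ classifiers can need on the order of $K^M$ observations to approach the best individual classifier. We ask how much can be saved by using inexact matches. Over all rules based on the labels and the Hamming distances from the new vector of predictions, the minimax sample size is $K^M/M^{\Theta(1)}$. Thus a power of $M$ can always be saved, and in the worst case no more, even when one of the classifiers never errs.

## 1. Introduction

Let $(\mathbf X,Y)$ be a random pair, where $\mathbf X$ is a feature vector and $Y\in\{0,\dots,K-1\}$ is its class, $K\ge2$. A classifier $g$ has error rate $\mathrm{err}(g)=\mathbf P\{g(\mathbf X)\ne Y\}$. We are given classifiers $g_1,\dots,g_M$ and a sample $\mathbf T_n$ of $n$ independent copies $(\mathbf X_i,Y_i)$ of $(\mathbf X,Y)$. The classifiers are regarded as fixed, as when they have been trained on separate data. A combined classifier $\psi$, built from $\mathbf T_n$, has regret

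$$\mathrm{Reg}_n(\psi)=\mathbf P\{\psi(\mathbf X)\ne Y\}-\min_m \mathrm{err}(g_m),$$

where the probability includes the sample and any randomization.

The rule of Mojirsheibani [10] takes a vote among the data points at which all $M$ predictions are the same as at $\mathbf X$. Such points are scarce when $M$ is large, and the improvement proposed in [11] is to admit voters with a few disagreements. Later variants tolerate a fraction of disagreements [2, 4], or use kernel weights [12, 13] or nearest neighbors [14]. The theorem of [11], however, requires $K^{2M}/n\to0$. In [4], the comparison with the best classifier is proved for exact matching, while the result on the tolerant version assumes that most of the classifiers are consistent.

In this article we ask by how much *any* use of the numbers of disagreements can reduce the sample size needed for small regret. The answer is a power of $M$. We know of no earlier rule of this kind with a distribution-free guarantee for $n=o(K^M)$, and of no lower bound for the whole class. The negative results that we know, such as [7, 9], concern particular methods. On the positive side, Bleakley and Ramdas [3] show that a randomized kernel rule always beats chance for two distinct, equally likely classes, though with no uniform margin.

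## 2. The Proposed Method

Put $Q_M=\{0,\dots,K-1\}^M$ and $\theta=1-1/K$, and let $d$ be the Hamming distance. Let $\mathbf W=(g_1(\mathbf X),\dots,g_M(\mathbf X))$, and define $\mathbf W_i$ likewise from $\mathbf X_i$. A *Hamming rule* is a classifier whose prediction is an arbitrary, possibly randomized, function of $M$ and the list

$$\big(d(\mathbf W_i,\mathbf W),\,Y_i\big),\qquad i=1,\dots,n. \tag{1}$$

The familiar examples are the votes

$$\operatorname{argmax}_k\ \sum_{i=1}^n \mathbf I\{Y_i=k\}\,\omega\big(d(\mathbf W_i,\mathbf W)\big), \tag{2}$$

where $\omega\ge0$ is nonincreasing and ties go to the smallest $k$. The definition also allows signed weights, nonlinear statistics, and tolerances adapted to the list (1).

Let $n^*(M,\epsilon)$ be the least $n$ for which some Hamming rule has regret at most $\epsilon$ for all classifiers and all distributions. Every law of $(\mathbf W,Y)$ can occur: take $g_m(x)$ to be the $m$th base-$K$ digit of $x\in[0,1)$.

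Exact matching needs $n\ge(1-\epsilon/\theta)K^M$. Indeed, if $\mathbf W$ is uniform and $Y=g_1(\mathbf X)$, the absence of a match alone causes an error rate of at least $\theta(1-nK^{-M})$.

To do better, we use the kernel of Aitchison and Aitken [1] in the form

$$\kappa_t(j)=\big(1+(K-1)e^{-t}\big)^{M-j}(1-e^{-t})^j .$$

Let $\ell=\lfloor \frac14\log_2M\rfloor$, and draw $t$ so that $-\log_2t$ is uniform on $[\ell,2\ell)$. Then $M^{-1/2}\le t\le2M^{-1/4}$. Put

$$\widehat F_{t,k}(v)=\frac1n\sum_{i=1}^n\mathbf I\{Y_i=k\}\,\kappa_t\big(d(\mathbf W_i,v)\big),\qquad \widehat\eta_t=\widehat F_t/|\widehat F_t|,$$

where $|z|$ is the sum of the components of a nonnegative vector $z$. For a parameter $\beta>0$, let $\sigma_k(z)=e^{\beta z_k}/\sum_le^{\beta z_l}$.

The proposed Hamming rule $\psi^\circ$ takes the exact-match vote if there are at least $\nu=\lceil\log M\rceil$ exact matches. Otherwise it predicts class $k$ with probability $\sigma_k(\widehat\eta_t(\mathbf W))$.

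## 3. Asymptotic Performance of Hamming Rules

We begin with two lemmas, one for each bound.

Let $(V_r)_{r\ge0}$ start at $V_0=\mathbf W$, with each coordinate independently replaced by a uniform symbol at rate one. This noise, the bandwidth $t$, and $(\mathbf W,Y,\mathbf T_n)$ are independent. The transition operator $T_r$ has entries $K^{-M}\kappa_r(d(v,v'))$. Write $\mathbf E_u$ for the uniform average, and set

$$F_{r,k}(v)=K^M\,\mathbf P\{V_r=v,\,Y=k\},\qquad \eta_r=F_r/|F_r|.$$

Thus $F_r=T_rF_0$, and $\widehat\eta_t$ estimates the posterior distribution of $Y$ given the noisy vector $V_t$. The rule has to evaluate it at the noiseless vector $V_0$. The first lemma shows that this is harmless on cells of small probability.

**Lemma 1.** *Let $\Lambda\ge2K$, and let $B$ be an event determined by $(\mathbf W,Y,\mathbf T_n)$ such that $\mathbf P\{B,\mathbf W=v\}\le\Lambda K^{-M}$ for all $v$. Then, for an absolute constant $C_0$,*

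$$\mathbf E\big[\mathbf I\{B\}\,\|\eta_t(V_0)-\eta_t(V_t)\|_\infty\big]\le C_0\Big(\frac{\log\Lambda}{\ell}\Big)^{1/3}.$$

**Proof.** Put $\delta=(\log\Lambda)/\ell$. We may assume that $\delta\le1$, and that $B$ and all the classes have positive probability. Let $f_r(v)=K^M\mathbf P\{B,V_r=v\}$, so that $0<f_r\le\min(\Lambda,|F_r|)$ for $r>0$. The constants implied in this proof are absolute.

*An energy bound.* We use the Dirichlet form of the noise (see [15] for background),

$$\mathcal E(G,G')=\frac12\sum_{m=1}^M\mathbf E\big[(G(v)-G(v^m))\cdot(G'(v)-G'(v^m))\big],$$

where $v$ is uniform and $v^m$ is $v$ with its $m$th coordinate resampled. Write $\mathcal E(G)=\mathcal E(G,G)$. If $v'$ results from running the noise for time $r$ from $v$, the spectral theorem and $1-e^{-x}\le x$ give

$$\mathbf E\|G(v)-G(v')\|^2\le2r\,\mathcal E(G). \tag{3}$$

For $z\in(0,\infty)^K$, let $\rho(z)=(z_0,\dots,z_{K-1},\Lambda)/(|z|+\Lambda)$. Let $\Psi(z)$ be $-(|z|+\Lambda)$ times the Shannon entropy of $\rho(z)$. Then $\partial\Psi/\partial z_k=\log\rho_k(z)$. With $\rho=\rho(z)$ and $\rho'=\rho(z')$, it follows that

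$$\begin{aligned}(z-z')\cdot(\nabla\Psi(z)-\nabla\Psi(z'))&=(|z|+\Lambda)\,\mathrm{KL}(\rho\|\rho')+(|z'|+\Lambda)\,\mathrm{KL}(\rho'\|\rho)\\&\ge2\Lambda\|\sqrt\rho-\sqrt{\rho'}\|^2 .\end{aligned}$$

Define $G_r=\big(\sqrt{\Lambda\rho_k(F_r)}\big)_{0\le k\le K-1}$. Then

$$-\frac{d}{dr}\mathbf E_u\Psi(F_r)=\mathcal E(\nabla\Psi(F_r),F_r)\ge2\mathcal E(G_r).$$

We have $\Psi\le0$. As $r\to\infty$, $F_r$ tends to the vector of class probabilities, at which $-\Psi\le\log K+\log(1+\Lambda)+1\le3\log\Lambda$. Hence $\int_0^\infty\mathcal E(G_r)\,dr\le\frac32\log\Lambda$. Since $t$ has density $1/(t\ell\log2)$ on its range,

$$\mathbf E[t\,\mathcal E(G_t)]\le3\delta. \tag{4}$$

We also have

$$\frac{G_t}{\|G_t\|}=\sqrt{\eta_t},\qquad \|G_t\|^2=\frac{\Lambda|F_t|}{\Lambda+|F_t|}\ge \frac{f_t}2. \tag{5}$$

*Growth of the density along the path.* Condition on the fractional part $U$ of $-\log_2t$, and put $r_i=2^{-i-U}$ for $i\ge0$. Then $t=r_I$, with $I$ uniform on $\{\ell,\dots,2\ell-1\}$. Let

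$$\Delta_i=\log f_{r_{i+1}}(V_{r_{i+1}})-\log f_{r_i}(V_{r_i}).$$

The noise preserves the uniform law, so $\mathbf E[\mathbf I\{B\}e^{-\Delta_i}]=\mathbf E_uf_{r_i}=\mathbf P\{B\}$. The partial sums of $\mathbf E[\mathbf I\{B\}\Delta_i]$ telescope and are at most $\log\Lambda+1/e$. Therefore

$$\sum_i\mathbf E\big[\mathbf I\{B\}(\Delta_i-1+e^{-\Delta_i})\big]\le2\log\Lambda .$$

Put $a=\frac14\log2$. Since $(x-a)_+=O(x-1+e^{-x})$ on the whole real line, $\mathbf E[\mathbf I\{B\}\sum_i(\Delta_i-a)_+]=O(\log\Lambda)$.

Call $i$ *steep* if $\Delta_i+\dots+\Delta_{i+h-1}>2ah$ for some $h\ge1$. As in Riesz's rising sun lemma, cover the steep indices from the left by disjoint blocks of this kind. This shows that their number is at most $a^{-1}\sum_i(\Delta_i-a)_+$. Hence $\mathbf P\{B,\ I\text{ steep}\}=O(\delta)$. If $I$ is not steep, then (5) gives

$$f_r(V_r)\le2^{1+h/2}\|G_t(V_t)\|^2\qquad\text{for } r=t2^{-h},\ h\ge1. \tag{6}$$

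*Chaining.* Let $\alpha=\delta^{1/3}$ and $r=t2^{-h}$. Suppose that (6) holds and that

$$\|G_t(V_r)-G_t(V_{2r})\|>\alpha2^{-h/8}\|G_t(V_t)\|. \tag{7}$$

Then $f_r(V_r)\le2^{1+3h/4}\alpha^{-2}\|G_t(V_r)-G_t(V_{2r})\|^2$. Given $t$, the law of $(V_r,V_{2r})$ restricted to $B$ has density $f_r(v)$ relative to the law of $(v,v')$ in (3). So $B$, (6) and (7) occur together with conditional probability at most $4\alpha^{-2}2^{-h/4}t\,\mathcal E(G_t)$.

Sum over $h$ and use (4). Outside a subset of $B$ of probability $O(\delta/\alpha^2)=O(\alpha)$, inequality (7) fails for every $h$. Since $V_r=V_0$ for small $r$, we then have $\|G_t(V_0)-G_t(V_t)\|\le12\alpha\|G_t(V_t)\|$. By (5), this implies $\|\eta_t(V_0)-\eta_t(V_t)\|_\infty\le48\alpha$. ∎

For the second lemma we work in $Q_N$. Let $p_j=\binom Nj\theta^j(1-\theta)^{N-j}$ be the uniform measure of a sphere of radius $j$. For a measure $\mu$, write $\mu_j(x)=\mu\{x':d(x,x')=j\}$. Call $j$ *central* if $|j-\theta N|\le2N^{0.55}$. Since $p_j/p_{j-1}=(K-1)(N-j+1)/j$ and $\max_jp_j\ge1/(N+1)$,

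$$\frac{p_j}{p_{j-1}}=1+O(N^{-0.45}),\qquad p_j\ge e^{-O(N^{0.1})}\qquad\text{for }|j-\theta N|\le3N^{0.55}. \tag{8}$$

**Lemma 2.** *Fix an integer $R\ge1$. There are constants $J$ and $C_1$ such that, for all large $N$, one can find a probability measure $\mu$ on $Q_N$, a set $\mathcal G$ with $\mu(\mathcal G)=1-o(1)$, and a finite list of points $y_a$ with weights $w_a>0$, $\sum_aw_a=o(1)$, for which the following hold uniformly in $x\in\mathcal G$.*

(i) $\mu_0(x)+\dots+\mu_J(x)\le N^{C_1}K^{-N}$.

(ii) *For $J<j\le N+1$ and $1\le s\le R+1$, there is an index $a=a(x,j,s)$ with $d(x,y_a)=j-s$. If $j$ is not central, it satisfies*

$$w_a\ge p_{j-s},\qquad \mu_j(x)+\mu_{j-1}(x)=O(w_a/N). \tag{9}$$

*If $j$ is central, then*

$$\mu_j(x)=\big(1+O(N^{-0.45})\big)\mu_{j-1}(x),\qquad \mu_{j-1}(x)=O(N^{0.15}w_a). \tag{10}$$

**Proof.** Call a quantity *negligible* if it is $O(N^{-D})$ for every $D$. Given $d(z,x)=b$, let $q(b,j,r)$ be the probability that a uniform point at distance $j$ from $x$ is at distance $r$ from $z$. Then $p_bp_jq(b,j,r)$ is the probability that three independent uniform points have mutual distances $b,j,r$, so it is symmetric in $b,j,r$. We use the radii

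$$r_1=\lfloor\theta N-N^{0.55}\rfloor,\qquad r_2=\lceil\theta N+N^{0.55}\rceil,\qquad r_3=\lfloor N^{0.95}\rfloor .$$

*A random step leaves these spheres.* Let $d(z,x)=r$. Changing one random coordinate of $x$ to a random different symbol alters this distance by an amount in $[-1,1]$, with mean $1-r/(\theta N)$. When $j$ distinct random coordinates are changed, Maclaurin's inequality bounds the moment generating function of the total by that of $j$ independent increments. Hoeffding's bound [8] therefore gives

$$q(r_m,j,r_m)\le\exp(-jN^{-0.9}/2),\qquad m=1,2. \tag{11}$$

For the distance to stay equal to $r_3$, at least half of the changed coordinates must be among the $r_3$ where $x$ differs from $z$. Thus, for large $N$,

$$q(r_3,j,r_3)\le2^j(r_3/N)^{j/2}\le N^{-j/50}. \tag{12}$$

*The measure.* Put $A=R+8$, $J=150A$, $\lambda_1=\lambda_2=N^A$ and $\lambda_3=N^{3A}$. For $m=1,2,3$, draw $n_m=\lfloor1/(\lambda_mp_{r_m})\rfloor$ independent uniform *centers of type $m$*. Here $n_m\ge1$, because $p_{r_m}$ is negligible. Let

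$$\phi_m(x)=\frac{\#\{\text{centers of type $m$ at distance $r_m$ from }x\}}{n_mp_{r_m}},\qquad\phi=\phi_1\phi_2\phi_3 .$$

Then $\mathbf E\phi(x)=1$, and for $d(x,x')=j$,

$$\mathbf E[\phi(x)\phi(x')]\le\prod_{m=1}^3\big(1+2\lambda_mq(r_m,j,r_m)\big)\le\Gamma_j:=\begin{cases}27N^{5A},&j<J,\\27N^{2A},&J\le j<r_3,\\2,&j\ge r_3,\end{cases}$$

by (11) and (12). For $j\ge r_3$, the product in fact exceeds $1$ by a negligible amount.

Let $\bar\phi_j(x)$ be the average of $\phi$ over the sphere of radius $j$ about $x$. Call $x$ *regular* if $\bar\phi_j(x)\le N^2\Gamma_j$ for all $j$, and $|\bar\phi_j(x)-1|\le1/N$ for $j$ in the range of (8). Markov's inequality gives

$$\mathbf E\big[\phi(x)\,\mathbf I\{\bar\phi_j(x)>N^2\Gamma_j\}\big]\le N^{-2}.$$

A ball of radius $r$ has at most $(KN)^r$ points. So for $j$ in the range of (8), two independent uniform points of the sphere are within distance $r_3$ with negligible probability. Hence $\mathbf E(\bar\phi_j(x)-1)^2$ is negligible. By the Chebyshev and Cauchy–Schwarz inequalities, so is $\mathbf E[\phi(x)\mathbf I\{|\bar\phi_j(x)-1|>1/N\}]$.

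Let $Z=\mathbf E_u\phi$ and $Z'=\mathbf E_u[\phi\,\mathbf I\{\text{not regular}\}]$. We have shown that $\mathbf EZ=1$ and $\mathbf EZ'\le2/N$. Fix centers for which $Z-\sqrt N Z'\ge1/2$, and put $\mu\{x\}=K^{-N}\phi(x)/Z$. The regular points have $\mu$-measure at least $1-N^{-1/2}$, and

$$\mu_j(x)=p_j\bar\phi_j(x)/Z\le2p_j\bar\phi_j(x). \tag{13}$$

Since $p_j\le(KN)^jK^{-N}$, part (i) holds at every regular point.

*Points for the noncentral distances.* For each $i\in[0,r_1]\cup[r_2,N]$, take $m=3$ if $i\le r_3$, $m=1$ if $r_3<i\le r_1$, and $m=2$ if $i\ge r_2$. Put $r=r_m$. We claim that

$$q(b,i,r)\ge\frac1{2N}\qquad\text{for some }b. \tag{14}$$

Suppose first that $m\ne2$. Let $\xi$ be uniform at distance $i$ from $0$, and put $h(y)=\mathbf P\{d(0,y+\xi)\le r\}$, with addition modulo $K$. Then $h(0)=1$, while $\mathbf E_uh=\sum_{j\le r}p_j\le1/2$. Along a shortest path from $0$ to a minimizer of $h$, there are neighbors $y,y'$ with $h(y)-h(y')\ge1/(2N)$. The event $d(0,y+\xi)\le r<d(0,y'+\xi)$ forces $d(0,y+\xi)=r$, which proves (14) with $b=d(0,y)$. For $m=2$, use $h(y)=\mathbf P\{d(0,y+\xi)\ge r\}$ instead.

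About each center of type $m$, draw $\lceil N^2p_r/p_i\rceil$ independent uniform points at distance $b$. Give each the weight $w=N^{-4}\lambda_mp_i\ge p_i$. Any $x$ with $\phi(x)>0$ is at distance $r$ from one of these centers. Each point drawn about that center is at distance $i$ from $x$ with probability

$$q(r,b,i)=\frac{p_i}{p_r}\,q(b,i,r)\ge\frac{p_i}{2Np_r}.$$

So all of them miss this distance with probability at most $e^{-N/2}$. The same inequality shows that $N^2p_r/p_i\ge1$. The total weight used for this $i$ is therefore at most $2n_mN^2(p_r/p_i)w\le2N^{-2}$.

Now let $j>J$ be noncentral and $i=j-s$. For large $N$, this $i$ is among those just treated. We have $p_j,p_{j-1}\le(KN)^{R+1}p_i$, and $\Gamma_j,\Gamma_{j-1}\le27N^{-A}\lambda_m$. For regular $x$, (13) gives

$$\mu_j(x)+\mu_{j-1}(x)=O(N^{R+7-A}w)=O(w/N),$$

which is (9).

*Points for the central distances.* By (8), there is an integer $H=O(N^{0.1})$ with $p_i\ge2^{-H}$ throughout the range of (8). For $h=0,\dots,H$, draw $\lceil2^h\log^2N\rceil$ uniform points of $Q_N$, each of weight $2^{-h}N^{-0.15}$. Their total weight is $O(N^{-0.05}\log^2N)$. If $j$ is central and $2^{-h}\le p_{j-s}<2^{1-h}$, then some point of level $h$ is at distance $j-s$ from $x$, except with probability at most $e^{-\log^2N}$. For regular $x$, (8) and (13) then give (10).

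Each $x$ with $\phi(x)>0$ lacks a required point with probability $o(1)$, uniformly in $x$. Fix a realization in which such $x$ have $\mu$-measure $o(1)$, and let $\mathcal G$ consist of the remaining regular points with $\phi>0$. ∎

**Remark A.** The points $y_a$ serve as decoys. Their total weight vanishes, yet they outweigh $\mu$ on every noncentral sphere of radius greater than $J$ about a typical point. The same three families of centers serve for all radii, which is why the loss in (i) is only a fixed power of $N$. This nesting of spheres is akin to successive refinement in source coding [6].

We can now state the main result.

**Theorem.** *Fix $K\ge2$ and $0<\epsilon<1-1/K$. There are positive constants $\beta,c,C$, depending only on $K$ and $\epsilon$, such that the following hold for all large $M$.*

(a) *If $n\ge K^MM^{-c}$, then $\mathrm{Reg}_n(\psi^\circ)\le\epsilon$ for all classifiers and all distributions.*

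(b) *If $n\le K^MM^{-C}$, then every Hamming rule has regret greater than $\epsilon$ on some problem with $\mathrm{err}(g_1)=0$.*

(c) *There is a single problem with $\mathrm{err}(g_1)=0$ on which, for $e^{\sqrt M}\le n\le K^MM^{-C}$, every vote (2) has regret greater than $\epsilon$. This holds even if $\omega$ is chosen with knowledge of $\mathbf T_n$, $\mathbf X$ and the distribution.*

*In particular,*

$$K^MM^{-C}\le n^*(M,\epsilon)\le\lceil K^MM^{-c}\rceil .$$

**Remark B.** Random guessing has error rate $1-1/K$, so the range of $\epsilon$ cannot be enlarged. Part (c) covers tolerances and bandwidths chosen by cross-validation, which uses more than the list (1). By contrast, selecting the $g_m$ with the smallest empirical error needs only $O(\epsilon^{-2}\log M)$ observations [5]. The exponents $c$ and $C$ given by the proof are far apart, and we do not determine the best ones. Part (a) is not claimed for classifiers trained on $\mathbf T_n$ itself.

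**Proof of the theorem.** There is one step for each part.

**STEP 1. The regret of $\psi^\circ$.**

Let $B$ be the event that there are fewer than $\nu$ exact matches. If $S$ is binomial$(n,p)$, then

$$\mathbf P\{S<\nu\}\le\nu\,\mathbf E\frac1{S+1}\le\frac{\nu}{np}.$$

Hence $\mathbf P\{B,\mathbf W=v\}\le\nu/n\le M^{2c}K^{-M}$. Lemma 1 applies with $\Lambda=M^{2c}$, and its bound is at most $2C_0c^{1/3}$ for large $M$.

Next we bound the sampling error. Given $t$, the estimate $\widehat F_{t,k}(v)$ has mean $F_{t,k}(v)$ and variance at most $\kappa_t(0)F_{t,k}(v)/n$. Thus

$$\mathbf E\|\widehat\eta_t(v)-\eta_t(v)\|_\infty\le2\sqrt{\frac{K\kappa_t(0)}{n|F_t(v)|}},\qquad \frac{\kappa_t(0)}n\le M^c(1-t/4)^M\le M^ce^{-\sqrt M/4}.$$

To control the denominator, let $\gamma=|F_0|\,\mathbf I\{|F_t|\le1/M\}$. Then

$$(\mathbf E_u\gamma)^2\le\mathbf E_u(T_{t/2}\gamma)^2=\mathbf E_u[\gamma\,T_t\gamma]\le\mathbf E_u[\gamma|F_t|]\le\frac{\mathbf E_u\gamma}M .$$

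So, given $t$, the event $|F_t(\mathbf W)|\le1/M$ has probability $\mathbf E_u\gamma\le1/M$. It follows that $\mathbf E\|\widehat\eta_t(\mathbf W)-\eta_t(\mathbf W)\|_\infty=o(1)$, uniformly over distributions.

Each $\sigma_k$ is $\beta$-Lipschitz for the maximum norm. Therefore

$$\mathbf P\{B,\psi^\circ(\mathbf X)=Y\}\ge\mathbf E\big[\mathbf I\{B\}\sigma_Y(\eta_t(V_t))\big]-2C_0\beta c^{1/3}-o(1).$$

Off $B$, given $\mathbf W$ and the number of matches, the matching labels are independent draws from $\eta_0(\mathbf W)$. Their vote is correct with probability at least $\max_k\eta_{0,k}(\mathbf W)-2/\sqrt\nu$. Given $\mathbf W$, the label $Y$ is independent of $(B,t,V_t)$, so

$$\mathbf P\{B^c,\psi^\circ(\mathbf X)=Y\}\ge\mathbf E\big[\mathbf I\{B^c\}\sigma_Y(\eta_t(V_t))\big]-o(1).$$

Finally, $\sum_k\sigma_k(z)z_k\ge\max_kz_k-(\log K)/\beta$. The Bayes rule based on $V_t$ is at least as accurate as the $m$th coordinate of $V_t$, which differs from $g_m(\mathbf X)$ with probability at most $t$. Hence, for every $m$,

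$$\mathbf E\,\sigma_Y(\eta_t(V_t))\ge1-\mathrm{err}(g_m)-2M^{-1/4}-\frac{\log K}\beta .$$

Together these bounds give $\mathrm{Reg}_n(\psi^\circ)\le(\log K)/\beta+2C_0\beta c^{1/3}+o(1)$. Choosing $\beta$ large and then $c$ small proves (a).

**STEP 2. Hiding a perfect classifier from all Hamming rules.**

Choose $R$ with $\theta-K/R>\epsilon$, and apply Lemma 2 with $N=M-R-1$. Let $e_s\in Q_R$ consist of $s$ ones followed by zeros. We construct a random distribution in which $Y$ is always the first coordinate of $\mathbf W$.

Take independent variables $S_k$ and $U_{k,a}$, where $S_k$ is uniform on $\{1,\dots,R\}$ and $U_{k,a}$ has density $\chi(u)=2\sin^2(\pi u)$ on $[0,1]$. For each class $k$, place

$$\text{mass }\mu\{x\}\text{ at }(k,e_0,x),\qquad\text{mass }w_aU_{k,a}\text{ at }(k,e_{S_k},y_a),$$

for all $x$ and $a$. Normalize by the total mass, which lies between $K$ and $K(1+o(1))$. The offsets $S_k$ play the part that unequal class spreads play in [7].

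Suppose that $\mathbf W=(k,e_0,x)$ with $x\in\mathcal G$. Before normalization, the mass of class $l$ at distance $j$ from $\mathbf W$ is

$$H_l(j)=\mu_{j-b}(x)+\sum_{a:\ d(x,y_a)=j-b-S_l}w_aU_{l,a},\qquad b=\mathbf I\{l\ne k\}. \tag{15}$$

We show that the law of the table $\mathbf H=(H_l(j))_{l,\ j>J}$ hardly depends on $k$.

The rows are independent. Consider a row with $b=1$, and condition on $s=S_l+1$. Replacing $\mu_{j-1}(x)$ by $\mu_j(x)$ for all $j>J$ amounts to translating $U_{l,a(x,j,s)}$ by

$$z_j=\frac{\mu_j(x)-\mu_{j-1}(x)}{w_{a(x,j,s)}},\qquad J<j\le N+1 .$$

The indices $a(x,j,s)$ are distinct, because the corresponding points lie at different distances from $x$. By (9) and (10),

$$\sum_jz_j^2=O(N\cdot N^{-2})+O(N^{0.55}\cdot N^{-0.6})=o(1).$$

Extended by zero, $\sqrt\chi$ is absolutely continuous, and its derivative has $L^2$ norm $\pi$. Hence $\|\sqrt{\chi(\cdot-z)}-\sqrt\chi\|_2\le\pi|z|$. Squared Hellinger distance is subadditive over products, so the translation changes the law of the row by at most $\pi(\sum_jz_j^2)^{1/2}=o(1)$ in total variation.

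Replacing $S_l+1$ by $S_l$ costs at most $1/R$ more, and produces the row (15) with $b=0$. So the law of $\mathbf H$ is within $K/R+o(1)$ of a law that does not depend on $k$.

It remains to treat the distances $j\le J$. A sample point falls that close to $\mathbf W$ with probability at most

$$D(x)=\sum_{j\le J}\mu_j(x)+\sum_aw_a\mathbf I\{d(x,y_a)\le J\}.$$

Part (i) of Lemma 2 bounds both the first sum and $\mu\{x\}$. Therefore, with $C=C_1+J+1$ and $n\le K^MM^{-C}$,

$$n\sum_{x\in\mathcal G}\mu\{x\}D(x)\le nN^{C_1}K^{-N}\big(1+(KN)^J\big)=o(1). \tag{16}$$

Up to total variation $nD(x)$, the list (1) consists of $n$ independent draws from the normalized table $\mathbf H$. The prediction of any Hamming rule thus has a law within $nD(x)+K/R+o(1)$ of one that does not depend on $k$. Under the latter law, the chance of predicting $k$, averaged over $k$, is $1/K$.

Averaging over $x$ and using (16), the error rate of the rule, averaged over our random distribution, is at least $\theta-K/R-o(1)$. The $o(1)$ is uniform in the rule and in $n$. For large $M$, some realization therefore has error rate greater than $\epsilon$, which proves (b).

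**STEP 3. Votes with arbitrary tuning.**

Keep $\mu$ and the decoys, and choose $\alpha>0$ with $(K-1)/(K+\alpha)>\epsilon$. Place mass $\mu\{x\}$ at $(k,e_0,x)$ for $k\ne0$, mass $(1+\alpha)\mu\{x\}$ at $(0,e_0,x)$, and mass $w_a$ at $(0,e_0,y_a)$. Normalize, and again let $Y$ be the first coordinate.

Let $\mathbf W=(k,e_0,x)$ with $k\ne0$ and $x\in\mathcal G$. At distance $j$, where $J<j\le N+1$, the unnormalized mass of class $k$ is $\mu_j(x)$. That of class $0$ is at least $(1+\alpha)\mu_{j-1}(x)+w_{a(x,j,1)}$. By (9) and (10), the odds of class $0$ against class $k$ are at least $1+\alpha/2$ at every such distance. At noncentral distances they are at least a constant times $N$.

List the sample points with labels in $\{0,k\}$ by increasing distance, breaking ties by index. Except with probability $O(nD(x))$, none is within distance $J$. By (8) and (9), the largest noncentral distance below $\theta N$ carries class-$0$ mass at least $e^{-O(N^{0.1})}$. Since $n\ge e^{\sqrt M}$, with probability $1-o(1)$ the first $\lceil\sqrt N\rceil$ listed points all lie below the central range.

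Given the listed indices and distances, the labels are independent. On the two events just described, the first $\lceil\sqrt N\rceil$ labels are all $0$ with probability $1-O(N^{-1/2})$. Let $L_i$ be the lead of class $0$ over class $k$ after $i$ points. Then $(1+\alpha/2)^{-L_i}$ is a nonnegative supermartingale. After such a start, the lead therefore ever becomes negative with probability at most $(1+\alpha/2)^{-\sqrt N}$.

Thus, except with probability $O(nD(x))+o(1)$, every ball about $\mathbf W$ contains at least as many points of class $0$ as of class $k$. Every admissible $\omega$ is a nonnegative combination of indicators of balls, so on this event no vote (2) elects $k$. By (16), the error rate is at least $(K-1)/(K+\alpha)-o(1)$. This proves (c). ∎

**Remark C.** The rule of [11] tolerates disagreements among $M'$ of the classifiers and requires exact agreement on the others. If this block is fixed in advance, the lower bound persists with $C+1$ in place of $C$.

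To see this, let the other $M-M'$ predictions be uniform and independent of everything else. The rule is then a Hamming rule for $M'$ classifiers, applied to a subsample of binomial$(n,K^{M'-M})$ size. If $n\le K^MM^{-C-1}$, this size is at most $K^{M'}M^{-C}$ with probability at least $1-1/M$. When that bound is below $1$ there are no voters, and a uniform $Y=g_1(\mathbf X)$ suffices. Otherwise $M'\ge C\log_KM$, and Step 2 applies because its random distribution does not depend on the sample size.
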